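# A Quality Assuring Crowdsourcing Mechanism with Frugal Payments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound what a requester must pay to assure error probability $\varepsilon$ on each of many binary tasks, when workers err independently and have unknown qualities and private costs. For small $\varepsilon$, an ex-post truthful clinching auction that asks workers sequentially pays a one-time learning fee plus a constant multiple of a benchmark cost per task. The benchmark is an omniscient, fully adaptive requester who must reach error $\varepsilon^2$ without its most useful worker. When no worker is nearly perfect, we determine the optimal constant as $\varepsilon\to0$ for every benchmark target $\varepsilon^\kappa$ with $1<\kappa\le2$. It is below one exactly when $\kappa>e/(e-1)$.

**Categories and Subject Descriptors:** I.2.6 [Learning]; I.2.11 [Distributed Artificial Intelligence]

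**Keywords:** Mechanism Design, Frugality, Sequential Testing, Crowdsourcing

## 1. INTRODUCTION

Consider an insurer that sends claims to outside assessors and must decide each claim correctly with probability $1-\varepsilon$. It knows neither how reliable the assessors are nor what their time costs them. Jain et al. [1, 2] model this as the Assured Accuracy Bandit, and give a truthful mechanism that learns a committee of least total cost. The insurer, however, pays the prices that make truthful bidding worthwhile. Their regret bounds do not control these prices.

The difference can be large. Take an odd number $n-2$ of equally weak workers of cost $0$ whose majority has error exactly $\varepsilon$, and two perfect workers of cost $1/2$. A truthful mechanism that hires a cheapest accurate committee keeps each weak worker at any bid below $1/2$. It therefore pays $n-2$ times the cost of a perfect answer.

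We propose the *Evidence Clinching* (EC) auction. A price per unit of statistical evidence falls, and workers leave. Each remaining worker clinches a share of the tasks that grows with the fraction the other remaining workers cannot settle. The requester later spends these shares on the tasks whose first answers are inconclusive. For small $\varepsilon$, and apart from a learning fee independent of the number of tasks, we prove the following.

- **Every pool.** EC pays $O(1/(\kappa-1))$ times the cost of the best adaptive policy with error $\varepsilon^\kappa$, for $1<\kappa\le2$. It also pays $O(1)$ times the cost of the best committee with error $\varepsilon/10$. Both benchmarks know all qualities and costs, but lose one worker. No gap condition is needed.
- **Optimal constants.** When no worker is nearly perfect, we find the exact limiting ratios. In particular, two rounds of questions suffice to pay about $0.628$ times the *cost* of the cheapest accurate committee. This allows an arbitrarily small relative margin in the committee's error and an arbitrarily small additive term. No truthful mechanism has a better constant.
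- **A second round is necessary.** A truthful mechanism that picks each committee in one shot, as in [1, 2], can be forced to overpay by a factor $\Omega(\ln(1/\varepsilon))$.

Overpayment has been studied for known set systems [3, 4] and for completing a given number of tasks [5]. The closest results concern additive values in large markets [6, 7]. The allocation curve and hard cost distribution in Sections 4.3 and 4.4 are rescaled from Anari, Goel and Nikzad [6], and the constant $e/(e-1)$ originates there. Our additional difficulty is that accuracy is not additive, and rare inconclusive tasks may need arbitrarily expensive evidence.

The savings from sequential testing go back to Wald [8]; see [9] for crowdsourcing without private costs. Recent auctions select one qualified provider per query [10] or procure data of unknown quality [11]. We also use Ausubel's clinching [12], Chow's abstention rule [13] and Myerson's payment formula [14].

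## 2. THE MODEL

A set $\mathcal N$ of $n$ workers is available for $T$ tasks with independent uniform labels $y\in\{\pm1\}$. Worker $i$ answers correctly with unknown probability $q_i\in[1/2,1]$, independently of everything else. He has a private cost $c_i\in[0,1]$ per answer. His only strategic action is a single bid $b_i\in[0,1]$.

The target error is $\varepsilon\le10^{-3}$, and $L=\ln(1/\varepsilon)$. As in [1], the label is revealed after each task, and the majority of the whole pool has error at most $\varepsilon$. Unlike [1], we let the requester see answers before deciding whom else to ask.

A mechanism is *assured* if there is a failure event of probability at most $\mu$ such that, for every task, the probability of erring outside that event is at most $\varepsilon$. It is *ex-post truthful* if, for all other bids, labels, answers and coin tosses, bidding $c_i$ maximizes $i$'s utility and makes it nonnegative.

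We use the following form of Myerson's lemma [14]. If $i$'s workload $x(b_i)$ is nonincreasing, then the payment
$$b_i\,x(b_i)+\int_{b_i}^1x(u)\,du \tag{1}$$
is truthful and individually rational. Every truthful, individually rational payment for this workload is at least (1). The same holds for expected workloads and payments.

### 2.1 Benchmarks

A *policy* for one task asks distinct workers, adaptively and possibly at random, and outputs a label. The error of a *committee* is that of the best rule for aggregating its answers. Using the true qualities and costs, define
$$\mathrm{SEQ}(z)=\max_i\ \min\{\text{expected cost of a policy that avoids } i \text{ and has error}\le z\},$$
$$\mathrm{COM}(z)=\max_i\ \min\{c(S): i\notin S,\ S\text{ has error}\le z\}.$$
Here $c(S)=\sum_{j\in S}c_j$ and $\min\emptyset=\infty$. Removing one worker excludes monopolies: a lone expert of cost $0$ must be paid as if his cost were $1$.

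"Small $\varepsilon$" and $o(1)$ refer to $\varepsilon\to0$. They may depend on the fixed constants $\kappa,\gamma,\delta$ below. In upper bounds they never depend on $n,T,\mu,q$ or $c$.

### 2.2 Evidence and Abstention

Fix reference qualities $p_i\in[1/2,1)$. Let $P$ be the law of one task under $p$, and let $P_\pm$ be that law given $y=\pm1$. Let $Q$ be the law under $q$. Put
$$w_i=\ln\frac{p_i}{1-p_i},\qquad k_i=(2p_i-1)w_i,\qquad K(W)=\sum_{i\in W}k_i .$$
We call $k_i$ the *evidence* of worker $i$.

Let $\ell_i$ be $w_i$ times his answer, so that $X_W=\sum_{i\in W}\ell_i$ is the log-likelihood ratio. The less likely label has posterior probability $Z_W=1/(1+e^{|X_W|})$. This lies between $e^{-|X_W|}/2$ and $e^{-|X_W|}$. Write $\mathrm{err}(W)=\mathbb E_PZ_W$.

**Lemma 2.1** *Under $P_+$, $\ell_i$ has mean $k_i$ and variance at most $2k_i$. For $0\le v<K=K(W)$,*
$$P_+(X_W\le v)\le \exp\big(-(K-v)^2/4K\big).$$
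*In particular, $\mathrm{err}(W)\le e^{-K(W)/4}$.*

*Proof.* Let $u=w_i/2$. The mean is $2u\tanh u=k_i$, and the variance is $4u^2/\cosh^2u\le4u\tanh u$. For $s\in[0,1]$, concavity of $\tanh$ gives
$$\ln \mathbb E\,e^{-s\ell_i}=-\int_{|1-2s|u}^{u}\tanh z\,dz\le-s(1-s)k_i .$$
Apply Markov's inequality with $s=(K-v)/2K$. ∎

**Lemma 2.2** *Let a policy have error probabilities under $P_+$ and $P_-$ that sum to $\sigma$. Let $S$ be the set it asks. For $t,d>0$,*
$$P_\pm(K(S)\le t)\le\sigma e^{t+d}+2t/d^2.$$

*Proof.* By symmetry, consider $P_+$. Halt the policy just before its total evidence would exceed $t$. The sum of $\ell_i-k_i$ over the workers asked is a martingale with second moment at most $2t$. Hence $P_+(K(S)\le t,\ X_S>t+d)\le2t/d^2$.

On transcripts with $X_S\le t+d$ we have $P_+\le e^{t+d}P_-$. These transcripts therefore have total $P_+$-probability at most $P_+(\text{output }-1)+e^{t+d}P_-(\text{output }+1)\le\sigma e^{t+d}$. ∎

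A *rule on $W$* sees the answers of $W$ and outputs a label or abstains. Let $g(W,z)$ be the least abstention probability of a randomized rule that outputs a wrong label with probability at most $z$, both under $P$. This is nonincreasing in $W$ and in $z$.

Finding $g$ is a fractional knapsack problem. So an optimal rule abstains when $|X_W|$ is below a threshold, outputs the sign of $X_W$ above it, and may randomize at the threshold [13].

## 3. THE EC ALGORITHM

Let $J=\lceil\log_2(4/\varepsilon)\rceil$ and $\theta=\varepsilon/4J$. The *ladder* consists of the following pairs $(a,z)$, called *rungs*:
$$(2^{-j},\theta)\ \text{ for }1\le j\le J,\qquad(\sqrt\varepsilon,\ \varepsilon/4),\qquad(0,\ \varepsilon/4).$$
A set $W$ *clears* $(a,z)$ if $g(W,z)\le a$. Let $G(W)$ be the least $a$ among the rungs it clears, or $1$ if there is none.

---
**ALGORITHM 1: EC Algorithm**

**Input:** target $\varepsilon$, confidence $\mu$, tasks $T$, bids $b$

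1. *Explore.* Let $\tau=1/\lceil\sqrt{18n}/\varepsilon\rceil$ and $m=\lceil\tau^{-2}\ln(4n/\mu)\rceil$. On the first $m$ tasks, ask everyone, pay $1$ per answer and output the majority. Let $\phi_i$ be $i$'s fraction of wrong answers.
2. *Estimate.* Let $p_i$ be the largest number whose odds $p_i/(1-p_i)$ are a nonnegative integer power of $1+\tau$ and which satisfies $\sqrt{1-p_i}\ge\sqrt{\phi_i}+\tau$. If there is none, let $p_i=1/2$. If $G(\mathcal N)>0$, *fall back*: continue as in Step 1 to the end.
3. *Clinch.* Give $i$ the *size* $s_i=\min(k_i,L)$. Sort the workers of positive size by increasing $b_i/s_i$, breaking ties by index. Let $G_i=G(\text{workers before }i)$, with $G_i=0$ if $s_i=0$. The *share* of $i$ is $x_i=2G_i$.
4. *Contract.* Buy a quota of $N_i=\min\{T-m,\ \lceil(1+\varepsilon)Tx_i\rceil+m\}$ further answers from $i$. Pay (1) for the workload $N_i$.
5. *Route.* On each later task, ask workers in sorted order. Whenever $G(\text{workers asked})$ decreases, apply an optimal rule for a rung attaining the new value. Stop when a rule outputs a label.
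6. *Keep the quotas.* If $i$'s unused quota equals the number of tasks left, collect his answer on all of them, using it only when Step 5 requests it. If a requested worker has no quota left, guess.
---

Step 3 is a clinching auction in reverse. As the price per unit size falls, workers leave from the end of the order, and the shares of those remaining can only grow.

**Lemma 3.1** *With probability at least $1-\mu/2$, exploration is **good**: $p_i\le q_i$ for all $i$, and every event $E$ determined by one new task and independent coins satisfies*
$$\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le\varepsilon. \tag{2}$$

*Proof.* Bernoulli relative entropy satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. By Chernoff's bound, $|\sqrt{\phi_i}-\sqrt{1-q_i}|\le\tau$ for all $i$, except with probability $2ne^{-m\tau^2}\le\mu/2$.

Consecutive grid values of $\sqrt{1-p_i}$ differ by at most $\tau$. So $0\le\sqrt{1-p_i}-\sqrt{1-q_i}\le3\tau$. Since $p_i,q_i\ge1/2$, also $0\le\sqrt{q_i}-\sqrt{p_i}\le3\tau$. Squared Hellinger distance is subadditive over products, so $\|\sqrt P-\sqrt Q\|_2^2\le18n\tau^2\le\varepsilon^2$. The triangle inequality on $E$ gives (2). ∎

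**Lemma 3.2** *If $G(W)>0$, then*
$$G(W)>\varepsilon/8,\qquad g(W,\theta)>\varepsilon/4,\qquad G(W)\le2g(W,\theta),\qquad K(W)\le5L.$$
*The workers with $G_i>0$ have total size at most $6L$.*

*Proof.* The first inequality holds because $2^{-J}>\varepsilon/8$. As $W$ fails the last rung, $\varepsilon/4<\mathrm{err}(W)\le\theta+g(W,\theta)/2$, which gives the second. Thus $g(W,\theta)>2^{-J}$, and rounding it up to a power of two gives the third. Lemma 2.1 gives $K(W)\le4\ln(4/\varepsilon)\le5L$. For the last claim, apply this bound to the predecessors of the last worker with $G_i>0$, and add his size. ∎

## 4. KEY RESULTS

### 4.1 Truthfulness and Accuracy

**Theorem 1** *EC is ex-post truthful and assured. Its contracts, and the routing of each task, take $\mathrm{poly}(n,1/\varepsilon)$ arithmetic operations.*

*Proof.* Steps 1 and 2 ignore the bids. Raising $b_i$ enlarges the set before $i$, so $x_i$ and $N_i$ are nonincreasing in $b_i$. Worker $i$ supplies exactly $N_i$ further answers in every realization. Myerson's lemma gives ex-post truthfulness.

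Exploration and fallback tasks are accurate by assumption. For the other tasks, condition on good exploration and at first ignore the quotas. Each rung is used at most once, so routing errs with $P$-probability at most $J\theta+\varepsilon/2=3\varepsilon/4$. By (2), its true error is at most $\varepsilon$.

If $G_i<1$, routing reaches $i$ only after a rule with abstention probability at most $G_i$ has abstained. If $G_i=0$, it never reaches $i$. Otherwise $G_i>\varepsilon/8$, and it reaches $i$ with $Q$-probability at most $(\sqrt{G_i}+\varepsilon)^2\le x_i$.

The number $B$ of requests to $i$ is binomial, with $\mathbb E(1+\varepsilon)^B\le e^{\varepsilon Tx_i}$. Since $(1+\varepsilon)\ln(1+\varepsilon)\ge\varepsilon$, Markov's inequality gives $\Pr(B>N_i)\le(1+\varepsilon)^{-m}\le\mu/2n$. If $B\le N_i$, Step 6 serves every request. The total failure probability is therefore at most $\mu$.

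Every $w_i$ is a multiple of $\ln(1+\tau)$ and is at most $2\ln(1/\tau)$. Convolution thus gives the law of $X_W$, and hence $G(W)$, in polynomially many operations. The payments need $O(n^2)$ values of $G$. ∎

Let $\pi_i$ be the value of (1) for the workload $x_i$ at truthful bids. At every bid, $N_i\le(1+\varepsilon)Tx_i+m+1$. So without fallback the total payment is at most
$$(1+\varepsilon)\,T\sum_i\pi_i+n(2m+1). \tag{3}$$
We say a mechanism *pays at rate $R$* if, with probability at least $1-\mu$, its total payment at truthful bids is at most $RT+n(2m+1)$. The second term is the learning fee, of order $n^2\varepsilon^{-2}\ln(4n/\mu)$.

### 4.2 Payments for Every Pool

**Theorem 2** *Fix $\kappa\in(1,2]$. For small $\varepsilon$ and all qualities and costs, EC pays at rate*
$$\min\Big\{\frac{600}{\kappa-1}\,\mathrm{SEQ}(\varepsilon^\kappa),\ \ 260\,\mathrm{COM}(\varepsilon/10)\Big\}.$$

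In this subsection and the next, assume good exploration and truthful bids. Let $W_r=\{j: s_j>0,\ c_j\le rs_j\}$ be the workers willing to sell at price $r$. Put $\theta_0=\varepsilon^{(1+\kappa)/2}$, and define
$$h(W)=g(W,\theta_0)\ \text{ if }G(W)>0,\qquad h(W)=0\ \text{ otherwise.}$$
For small $\varepsilon$ we have $\theta_0\le\theta$. Lemma 3.2 then gives $G\le2h$, and every positive value of $h$ exceeds $\varepsilon/4$.

The main step is to show that whenever the cheap workers must abstain, every accurate policy buys substantial evidence from expensive workers about as often.

**Lemma 4.1** *Let $D=(\kappa-1)L$. For small $\varepsilon$ and every $i$,*
$$\int_0^\infty h(W_r\setminus i)\,dr\le\frac{24}{D}\,\mathrm{SEQ}(\varepsilon^\kappa).$$

*Proof.* Let $\Pi$ be a policy that avoids $i$ and has true error at most $\varepsilon^\kappa$. Let $S$ be the random set it asks. By (2), its error under $P$ is at most $4\varepsilon^\kappa$. Fix $r$, put $W=W_r\setminus i$, and suppose $h(W)>0$.

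For each answer profile $\omega$ of $W$, supplying $\omega$ to $\Pi$ gives a policy $\Pi_\omega$ on the other workers. Let $\sigma(\omega)$ be the sum of its errors under $P_+$ and $P_-$. By conditional independence, $\Pi$ errs with probability at least $Z_W\sigma$ given $\omega$. Hence $\mathbb E_P[Z_W\sigma]\le4\varepsilon^\kappa$.

Let $A=\{\omega:\sigma(\omega)\le4e^{-D/2}\}$. Consider the rule on $W$ that abstains on $A$ and otherwise outputs the likelier label. Its error is
$$\mathbb E_P[Z_W;A^c]\le\varepsilon^\kappa e^{D/2}=\theta_0.$$
Therefore $P(A)\ge h(W)$.

For $\omega\in A$, apply Lemma 2.2 to $\Pi_\omega$ with $t=d=D/8$. The event $E=\{K(S\setminus W)>D/8\}$ fails with conditional probability at most $4e^{-D/4}+16/D\le1/2$. So $P(E)\ge h(W)/2>\varepsilon/8$, and (2) gives $Q(E)\ge h(W)/3$.

On $E$, the set $S\setminus W_r=S\setminus W$ has total size at least $D/8$, because $D/8\le L$. Finally,
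$$\mathbb E_Q\,c(S)\ \ge\ \int_0^\infty\mathbb E_Q\sum_{j\in S\setminus W_r}s_j\,dr\ \ge\ \frac D{24}\int_0^\infty h(W_r\setminus i)\,dr.\qquad∎$$

For committees we need a formula. Split $S$ into disjoint sets $U$ and $V$. Let $Y$ be an independent variable with the law of $X_V$ under $P_+$. Given the answers of $U$, the error of $S$ under $P$ is obtained by summing, over the answers of $V$, the smaller of the two joint probabilities with the label. This gives
$$\zeta=Z_U\,\mathbb E_Y\min\big(1,e^{|X_U|-Y}\big),\qquad \mathrm{err}(S)=\mathbb E_P\,\zeta. \tag{4}$$
By Jensen's inequality and Lemma 2.1,
$$\zeta\ \ge\ Z_U\exp\big(-\mathbb E_Y(Y-|X_U|)_+\big)\ \ge\ Z_U\exp\big(-K(V)-\sqrt{2K(V)}\big). \tag{5}$$

**Lemma 4.2** *Suppose $\mathrm{err}(S)\le\varepsilon/8$ and $L\ge40$.*

*(a) If $K(V)\le1/8$, then $G(U)=0$.*

*(b) If $K(V)\le L/20$, then $G(U)\le\sqrt\varepsilon$.*

*Proof.* (a) By (5), $\zeta\ge e^{-5/8}Z_U\ge Z_U/2$. So $\mathrm{err}(U)\le\varepsilon/4$.

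(b) Abstain when $|X_U|<L/4$. When the rule answers, $|X_U|-K(V)\ge L/5$. The inequality $(z-a)_+\le z^2/4a$ then gives
$$\mathbb E_Y(Y-|X_U|)_+\le\frac{L/10}{4L/5}=\frac18.$$
In these cases $\zeta\ge Z_U/2$, so the rule errs with probability at most $\varepsilon/4$. When it abstains, (5) gives $\zeta\ge\frac12e^{-L/4-L/10}$. By Markov's inequality it abstains with probability at most $\varepsilon^{0.65}/4\le\sqrt\varepsilon$. ∎

*Proof of Theorem 2.* If either benchmark is finite, the whole pool has true error at most $\varepsilon/10$. By (2), true error at most $\varepsilon/10$ implies error at most $\varepsilon/8$ under $P$. So there is no fallback.

If $G_i=0$, then $\pi_i=0$. For any other worker, monotonicity gives
$$\pi_i\le\int_0^1x_i(u,c_{-i})\,du\le2s_i\int_0^\infty G(W_r\setminus i)\,dr.$$
By Lemma 3.2,
$$\sum_i\pi_i\le12L\,\max_i\int_0^\infty G(W_r\setminus i)\,dr. \tag{6}$$
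Lemma 4.1 and $G\le2h$ bound this by $576\,\mathrm{SEQ}(\varepsilon^\kappa)/(\kappa-1)$.

Next let $S\not\ni i$ have true error at most $\varepsilon/10$. The set $V=S\setminus W_r$ has total size at most $c(S)/r$. When this is below $L$, its size equals its evidence. By Lemma 4.2, $G(W_r\setminus i)\le\sqrt\varepsilon$ for $r>20c(S)/L$, and $G(W_r\setminus i)=0$ for $r>8c(S)$. The integral in (6) is thus at most $(20/L+8\sqrt\varepsilon)c(S)\le21c(S)/L$. Both bounds now follow from (3). ∎

### 4.3 Optimal Constants

For $\kappa>1$, let $\rho_\kappa$ be the positive solution of
$$\rho\,(1-e^{-1/\rho})=1/\kappa .$$
It is continuous and decreasing in $\kappa$, and equals $1$ at $\kappa=e/(e-1)$. Also $\rho_2\approx0.6275$, and $\rho_\kappa\sim1/(2(\kappa-1))$ as $\kappa\to1$.

**Theorem 3** *Fix $\kappa\in(1,2]$ and $\gamma\in(0,1/2)$. There is $\delta>0$ such that the following hold for small $\varepsilon$, provided all $q_i\le1-\varepsilon^\delta$.*

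*(a) An assured, ex-post truthful mechanism pays at rate $(\rho_\kappa+\gamma)\,\mathrm{SEQ}(\varepsilon^\kappa)$.*

*(b) An assured, ex-post truthful mechanism with two rounds of questions per task pays at rate $(\rho_2+\gamma)\,c(S)+\gamma$, simultaneously for every committee $S$ with error at most $(1-\gamma)\varepsilon$.*

Part (b) removes no worker from the benchmark.

We will put a cheap first round in front of the ladder. A rarely used ladder could still dominate the payments, since its evidence may be very expensive. The next lemma excludes this.

**Lemma 4.3** *Let $\delta\le(\kappa-1)/20$, let all $w_j\le\delta L$, and put $\xi=10/(\delta^2L)$. For small $\varepsilon$, if $0<h(W)\le1/4$, then $G(W)\le8\xi\,h(W)$.*

*Proof.* Write $X=X_W$, $K=K(W)$, $h=h(W)$, $d=\delta L$ and $F(v)=P_+(X\le v)$. By Lemmas 2.1 and 3.2, any sum of centered terms $\ell_j-k_j$ over a subset of $W$ lies in $(-d,d)$ with $P_+$-probability at least $1-\xi$. We first show
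$$F(v)<1-\xi\quad\Longrightarrow\quad F(v-4d)\le2\xi F(v). \tag{7}$$
The premise forces $v-K-d<0$. Order $W$, and let $E$ be the event that some centered partial sum is at most $v-K-d$. Each step is at least $-2d$, so the first such sum exceeds $v-K-3d$. The remaining steps are independent of it. Hence $F(v)\ge(1-\xi)P_+(E)$ and $F(v-4d)\le\xi P_+(E)$, which proves (7).

Let $t$ be the threshold of an optimal rule for error $\theta_0$. The rule is symmetric, so its probabilities can be computed under $P_+$. It abstains only when $X\le t$, and it abstains or errs whenever $X<t$. Thus
$$F(t)\ge h,\qquad F(t-d)\le h+\theta_0\le2h.$$
By (7), $F(t+4d)\ge\min(1-\xi,\ h/2\xi)\ge3h$. So with probability at least $3h-\theta_0-h\ge h$, the rule answers and $|X|\le t+4d$. These cases alone show that $\theta_0\ge\frac12he^{-t-4d}$.

Now abstain only when $|X|\le t-5d$. The new error is at most
$$\theta_0+he^{-t+5d}\le3\theta_0e^{9d}\le3\varepsilon^{1+(\kappa-1)/20}\le\theta.$$
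By (7), the new abstention probability is at most $F(t-5d)\le2\xi F(t-d)\le4\xi h$. Lemma 3.2 gives $G(W)\le2g(W,\theta)\le8\xi h$. ∎

*Proof of Theorem 3.* For part (b), set $\kappa=2$. Let $\alpha=(1+3\delta)/(\kappa-3\delta)$, and let $\rho$ solve $\rho(1-e^{-1/\rho})=\alpha$. Choose $\delta\le(\kappa-1)/20$ so small that $\rho\le\rho_\kappa+\gamma/2$, in both parts. Since $p\le q$, we have $k_j\le w_j\le\delta L$.

*The mechanism.* Following [6], define $f(t)=1+\rho\ln(1-t)$ for $0\le t\le\alpha/\rho$, and $f(t)=0$ for larger $t$. Then
$$tf(t)+\int_t^\infty f=f(t)-(\alpha-\rho t)_+ . \tag{8}$$
Indeed, both sides vanish from $\alpha/\rho$ on and have the same derivative before it.

Ignore workers with $k_j=0$, and put
$$I(r)=\sum_jk_j\,f\big(b_j/(rk_j)\big),$$
extending each term to $r=0$ by continuity. Each term is continuous and nondecreasing in $r$. In addition to the fallback of Step 2, fall back if some $k_j>\delta L$ or if $K(\mathcal N)\le(1+3\delta)L$.

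Otherwise let $r_i$ be the least $r\ge0$ at which the terms of $I$ other than $i$'s sum to at least $(1+2\delta)L$. Put $u_i=f(b_i/(r_ik_i))$. This is nonincreasing in $b_i$, because $r_i$ does not depend on $b_i$. Moreover,
$$\sum_ik_iu_i\ge I(\min_i r_i)\ge(1+2\delta)L.$$

On each task, draw a set $R$ by systematic sampling. Lay intervals of lengths $u_i$ end to end from $0$, in order of decreasing $k_i$. Select those containing one of the points $z,z+1,\dots$, where $z$ is uniform on $[0,1)$. Worker $i$ is selected with probability $u_i$. Comparing the sum of a decreasing step function with its integral gives, always,
$$K(R)\ge\sum_ik_iu_i-\max_ik_i\ge(1+\delta)L.$$

Ask $R$. If $|X_R|\ge(1+\delta/2)L$, output the sign of $X_R$. Under $P$, this round errs with probability at most $\varepsilon^{1+\delta/2}$. By Lemma 2.1 it is inconclusive with probability at most $\beta=\varepsilon^{\delta^2/32}$. In that case run Step 5 from its beginning, reusing answers already collected.

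For (a), use the ladder of Section 3. For (b), use the single rung $(0,(1-\gamma/2)\varepsilon)$, so that Step 5 is one round. The bound $6L$ of Lemma 3.2 holds for this ladder by the same proof. In both parts, replace the shares in Step 4 by
$$x_i=u_i+2\min(\beta,G_i).$$

These shares are nonincreasing in the own bid. As in Theorem 1, (2) shows that $x_i$ bounds the true probability of a request to $i$. A union bound and (2) bound the true error by $(3/4+o(1))\varepsilon$ in (a), and by $(1-\gamma/2+o(1))\varepsilon$ in (b). The proof of Theorem 1 therefore gives truthfulness, assurance and (3). Formula (1) is linear in the workload, so we bound the two terms of $x_i$ separately.

*The first round.* Call $S$ *large* if $K(S)\ge(\kappa-3\delta)L$. Suppose a large set $S$ exists, and let $r\ge0$ be least with $I(r)\ge(1+3\delta)L$. Every $r_i$ is at most $r$. If $r=0$, the first-round payments vanish. Otherwise $I(r)=(1+3\delta)L\le\alpha K(S)$. By (8), the first-round payments sum to at most
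$$rI(r)-\sum_j(\alpha rk_j-\rho c_j)_+\ \le\ r\big(I(r)-\alpha K(S)\big)+\rho\,c(S)\ \le\ \rho\,c(S). \tag{9}$$

In (a), a benchmark policy has error at most $4\varepsilon^\kappa$ under $P$. Lemma 2.2 with $t=(\kappa-3\delta)L$ and $d=\delta L$ shows that it asks a large set with $P$-probability $1-o(1)$. By (2), the same holds under $Q$. Averaging (9) bounds the first-round payments by $(\rho+o(1))\,\mathrm{SEQ}(\varepsilon^\kappa)$.

In (b), we show that $S$ itself is large. Split it into $U,V$ with $|K(U)-K(V)|\le\delta L$, and let $K'=\max(K(U),K(V))$. By (2), (4), Jensen's inequality and Lemma 2.1,
$$\varepsilon\ge\mathrm{err}(S)\ge\tfrac12\,\mathbb E\,e^{-\max(|X_U|,Y)}\ge\tfrac12\,e^{-K'-2\sqrt{2K'}} .$$
So $K'\ge(1-\delta)L$ for small $\varepsilon$, and $K(S)\ge(2-3\delta)L$. Thus (9) applies to $S$.

In both parts, a finite benchmark gives a large set, and by (2) it gives $G(\mathcal N)=0$. So there is no fallback.

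*The follow-up.* In (a), Lemma 4.3 covers $h\le1/4$, and $\beta\le4\beta h$ covers $h>1/4$. Hence
$$\min(\beta,G)\le(8\xi+4\beta)h=o(1)\,h.$$
The argument for (6), together with Lemma 4.1, bounds the follow-up payments by $o(1)\,\mathrm{SEQ}(\varepsilon^\kappa)$.

In (b), $\mathrm{err}(S)\le(1-\gamma+o(1))\varepsilon$. By (5), there is $t_0=t_0(\gamma)>0$ such that $S$ still clears the rung after losing any workers of total evidence at most $2t_0$. If $k_i\le t_0$, then $G(W_r\setminus i)=0$ for $r>c(S)/t_0$. So $i$'s follow-up payment is at most $2\beta k_ic(S)/t_0$, and it is zero if $G_i=0$.

At most $6L/t_0$ workers have $G_i>0$ and $k_i>t_0$. Each receives at most $2\beta$ for the follow-up. The total is at most $12L\beta\,(c(S)+1)/t_0=o(1)(c(S)+1)$. Now (3) proves both parts. ∎

### 4.4 Lower Bounds

The lower bounds hold for a wider class of mechanisms. Call a mechanism *admissible* if it is truthful and individually rational in expectation, and errs with probability at most $2\varepsilon$ on each task at every bid profile. It may know the qualities and the cost distribution. Our mechanisms are admissible when $\mu\le\varepsilon$.

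**Theorem 4** *Fix $\kappa\in(1,2]$ and $\gamma>0$, and let $\varepsilon$ be small. For each statement below there are a pool and a cost distribution for which it holds for every $T$. All workers in the pool have the same quality $q<1$, independent of $\varepsilon$.*

*(a) Every admissible mechanism has expected payment per task at least $(\rho_\kappa-\gamma)\,\mathbb E\,\mathrm{SEQ}(\varepsilon^\kappa)$.*

*(b) Every admissible mechanism has expected payment per task at least $(\rho_2-\gamma)\,\mathbb E\,\mathrm{COM}(\varepsilon/10)$.*

*(c) Every admissible mechanism that selects each task's workers before seeing any answer to that task has expected payment per task $\Omega(L)$, while $\mathbb E\,\mathrm{COM}(\varepsilon/10)=O(1)$.*

*The expected payments per task in (a) and (b) are also $\Omega(L)$, so additive constants do not affect these ratios.*

*Proof.* Take $M$ *main* workers whose costs are independent, with distribution function $H(u)=a/(1-u)$ on $[0,1-a]$, as in [6]. This has an atom of mass $a$ at $0$ and mean $1-a+a\ln a$. Any further workers have cost $1$.

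Let $x_i$ now denote the expected fraction of tasks given to $i$. Since $uH'(u)+H(u)=H'(u)$, integrating (1) shows that a main worker's expected payment per task is at least $\mathbb E[x_i;\,c_i>0]$. By individual rationality, the same holds for workers of cost $1$. So the expected payment per task is at least
$$\mathbb E\sum_ix_i-aM. \tag{10}$$

Use $p=q$ in Section 2.2, and let $k$ be the common evidence. On one task, the mechanism is a policy whose coins include the data of the other tasks. By Lemma 2.2, $\sum_ix_i\ge(1-o(1))L/k$ at every bid profile.

(a) Let $a=e^{-1/\rho_\kappa}$, so that the mean cost is $(1/\kappa-a)/\rho_\kappa>0$. Take $q=3/4$ and $M=\lceil(\kappa+\delta)L/k\rceil$. Add $O(L)$ workers of cost $1$, enough that they alone reach error $\varepsilon^2/2$ after any one is removed.

Consider the following policy. Ask all available main workers, and output the sign of their log-likelihood ratio if its absolute value is at least $\kappa L+1$. Otherwise decide by the added workers, which by Lemma 2.1 happens with probability $o(1)$. The error is at most $\varepsilon^\kappa/e+\varepsilon^2/2\le\varepsilon^\kappa$. Hence
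$$\mathbb E\,\mathrm{SEQ}(\varepsilon^\kappa)\le M\Big(\frac{1/\kappa-a}{\rho_\kappa}+o(1)\Big).$$
Meanwhile (10) is at least $M\big(1/(\kappa+\delta)-a-o(1)\big)$. A small fixed $\delta$ proves (a).

(b) Let $a=e^{-1/\rho_2}$ and $\lambda=2\sqrt{q(1-q)}$. By Chernoff's bound, $j$ workers have error at most $\lambda^j$. Use only main workers, with $M=1+\lceil\ln(10/\varepsilon)/\ln(1/\lambda)\rceil$. Then $\mathbb E\,\mathrm{COM}(\varepsilon/10)\le M(1/2-a)/\rho_2$, while (10) is at least
$$M\big(\ln(1/\lambda)/k-a-o(1)\big).$$
As $q\to1$, $\ln(1/\lambda)/k\to1/2$. A fixed $q$ close to $1$ proves (b).

(c) Take $q=3/4$. Its binomial tail is within a constant factor of its term nearest the center. By Stirling's formula, $j$ workers therefore have error $\Theta(\lambda^j/\sqrt{j+1})$. Let $M$ be least such that $M-1$ workers have error at most $\varepsilon/10$, and use only $M$ main workers. Then $M=\Theta(L)$ and $\varepsilon=O(\lambda^M/\sqrt M)$.

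The committee $S$ selected for a task is independent of that task's label and answers. Jensen's inequality gives $2\varepsilon\ge\Omega(\lambda^{\mathbb E|S|}/\sqrt M)$. So $\sum_ix_i\ge M-C$ for an absolute constant $C>0$.

Choose $a=1-2C/M$. Then (10) is at least $C$, and the expected cost of the whole pool is at most $M(1-a)^2$. Dividing all costs by $1-a$ keeps them in $[0,1]$, and divides both bounds by $1-a$. The expected payment is then at least $M/2$, and $\mathbb E\,\mathrm{COM}(\varepsilon/10)\le2C$. ∎

Part (a) shows that the order $1/(\kappa-1)$ in Theorem 2 is optimal. Part (c) is tight as well. With only its last rung, EC selects one fixed committee, and by (6) and Lemma 4.2(a) it pays at rate $O(L)\,\mathrm{COM}(\varepsilon/10)$.

## 5. SUMMARY AND FUTURE WORK

Hiring the cheapest accurate committee can overpay by a factor linear in the pool size. Against $\mathrm{COM}(\varepsilon/10)$, the best one-shot mechanism overpays by $\Theta(\ln(1/\varepsilon))$ in the worst case. Clinching with sequential questions makes the factor constant, and does the same against a fully adaptive benchmark at a polynomially stricter target. When no worker is nearly perfect, Theorems 3 and 4 give the optimal limiting constants.

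The payment bounds require small $\varepsilon$, and we have not optimized the thresholds or the learning fee. The optimal constants at a fixed moderate target, or with nearly perfect workers, remain open. Our proofs also rely on independent, symmetric errors and on true labels during exploration. It would be useful to know which of these assumptions frugal payments really need.

## 6. REFERENCES

[1] S. Jain, S. Gujar, O. Zoeter, and Y. Narahari. A quality assuring multi-armed bandit crowdsourcing mechanism with incentive compatible learning. In *AAMAS*, 2014.

[2] S. Jain, S. Gujar, S. Bhat, O. Zoeter, and Y. Narahari. An incentive compatible multi-armed-bandit crowdsourcing mechanism with quality assurance. arXiv:1406.7157.

[3] A. Archer and É. Tardos. Frugal path mechanisms. In *SODA*, 2002.

[4] A. Karlin, D. Kempe, and T. Tamir. Beyond VCG: Frugality of truthful mechanisms. In *FOCS*, 2005.

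[5] D. Zhao, H. Ma, and L. Liu. Frugal online incentive mechanisms for crowdsourcing tasks truthfully. arXiv:1404.2399.

[6] N. Anari, G. Goel, and A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. In *FOCS*, 2014.

[7] A. Rubinstein and J. Zhao. Beyond worst-case budget-feasible mechanism design. arXiv:2211.08711.

[8] A. Wald. *Sequential Analysis*. Wiley, 1947.

[9] X. Li, Y. Chen, X. Chen, J. Liu, and Z. Ying. Optimal stopping and worker selection in crowdsourcing: An adaptive sequential probability ratio test framework. arXiv:1708.08374.

[10] D. Rontogiannis, A. Artola Velasco, and M. Gomez Rodriguez. Learning the cost of reliable inference. arXiv:2609.28322.

[11] Y. Hu, M. J. Wainwright, and S. Bates. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821.

[12] L. M. Ausubel. An efficient ascending-bid auction for multiple objects. *American Economic Review*, 94(5), 2004.

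[13] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1), 1970.

[14] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.
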